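\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{setspace}

\begin{document}
\onehalfspacing

\title{Short Paths to Popular and Minimal Envy Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many local majority decisions are needed to reach a popular matching when $n$ agents have strict preferences over indivisible houses. In a \textit{local popular exchange} at most three agents move and a majority of them gain. Kondratev and Nesterov showed that if a popular matching exists, then one can be reached from any matching by at most $(n^2-n+2)/2$ such exchanges. We find the exact worst case in their model, where preference lists are complete, there are at least $n$ houses, and agents may be unmatched along the way: $\lceil n/2\rceil$ exchanges always suffice, and for each $n\geq 4$ that many may be needed.

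For arbitrary strict lists, and whether or not a popular matching exists, we show that at most $2n$ exchanges lead from any matching to a \textit{minimal envy matching}. This matching is popular whenever a popular matching exists.

Random paths can be far longer. Consider problems with $n$ houses and complete lists that have a popular matching, and let exchanges be drawn uniformly at random or with bounded bias. We show that the worst-case expected time to reach a popular matching is $n^{\Theta(n)}$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the tenants of a housing cooperative wish to revise who lives where. An attractive goal is a \textbf{popular matching}, that is, an allocation which no other allocation defeats in a majority vote. Relocating everybody at once may be impractical, so suppose that changes are made by small groups. At most three agents move at a time, and they do so only if most of them gain. Such a step is a \textbf{local popular exchange}. \citet{KN19} proved that if a popular matching exists, then these steps can lead to one from every initial matching, and that with $n$ agents $(n^2-n+2)/2$ steps are enough. Example~1 shows why a detour may be unavoidable.

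\medskip

\textbf{Example 1.} Five agents rank five houses as in Table~1. The initial matching is $\mu_0=(1a,2b,3c,4e,5d)$.

{\singlespacing
\begin{center}
Table 1. Preference profile and matching $\mu_0$ \\* \vskip 2mm
\begin{tabular}{|c|c|c|c|c|}
\hline
1 & 2 & 3 & 4 & 5\\
\hline
b & \underline{b} & b & d & \underline{d}\\
\underline{a} & a & \underline{c} & c & e\\
e & e & e & \underline{e} & a\\
c & c & a & a & b\\
d & d & d & b & c\\
\hline
\end{tabular}
\end{center}
}
\medskip

If agents 4 and 5 swapped houses, the matching would be popular. But their vote on the swap is tied. The only way to start is for agent 4 to take $c$ and agent 3 to take $b$, outvoting agent 2. This moves two agents who already had the right houses. One path to a popular matching is
\[
\mu_0\to(1a,2e,3b,4c,5d)\to(1b,2a,3e,4c,5d)\to(1b,2a,3c,4d,5e),
\]
and no path is shorter.

How long can such detours be in a large problem? And how long does it take if nobody plans the route? We answer these questions with three results, all for strict preferences.

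Our main result replaces the quadratic bound by the exact one (Theorem~2). Assume, as Kondratev and Nesterov do, that all houses are acceptable, that there are at least $n$ houses, and that a popular matching exists. Then at most $\lceil n/2\rceil$ local popular exchanges lead from any matching to a popular one. For every $n\geq4$ this number cannot be lowered.

The definition of an exchange allows the outvoted agent to be left without a house for a while, and our proof uses this freedom. The second result shows that a linear bound does not depend on it, nor on the three assumptions above (Theorem~3). In every problem, at most $2n$ exchanges lead from any matching to a \textbf{minimal envy matching}. Such matchings always exist, and they are exactly the popular matchings when the latter exist. If all houses are acceptable and every agent starts with a house, then every agent has a house throughout this path. Under the latter requirement, and also with short lists, $n-2$ exchanges may be necessary.

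The third result concerns a market in which exchanges occur at random. Kondratev and Nesterov showed that it converges with probability one when a popular matching exists, and they asked how fast. For problems with $n$ houses and complete lists, and exchanges drawn uniformly or with bounded bias, we show that the worst-case expected time is $n^{\Theta(n)}$ (Theorem~4). The upper bound comes from our linear paths; quadratic paths give only $n^{O(n^2)}$. The lower bound holds for a simple preference profile and almost all initial matchings.

After a short account of related work, section 2 sets out the model. Section 3 gives the exact bound, section 4 treats general problems, and section 5 treats random markets. The proofs are in the appendix.

\subsection{Background on paths to popularity and stability}

Popularity goes back to \citet{G75}. For house allocation, \citet{AIKM07} characterized popular matchings, and \citet{MI11} described how one passes between them by switching along paths and cycles. We use both the characterization and the switching idea.

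The closest work is that of \citet{KN19}, who introduced local popular exchanges and minimal envy matchings. Their Theorem~3 is the best earlier bound that we know for paths of local popular exchanges. The exchanges in our section 4, and the first part of the algorithm there, are taken from their algorithm. What is new in that section is the way the later exchanges are selected and counted.

When any number of agents may move at once, \citet{AK10} showed that two majority votes suffice to reach a popular matching, if one exists. Our proof of Theorem~2 shares their outline of first getting to a matching that some popular matching strictly defeats, but it has to carry out each stage three agents at a time. Voting paths in two-sided markets are studied by \citet{BHHKW15} and \citet{K26}. \citet{BCDLS26} characterize the top cycle in house allocation; their paths may use tied votes, which ours may not.

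For stable marriage, \citet{RV90} proved that random blocking pairs lead to stability. \citet{AGMRV11} showed that this can take exponential time, and \citet{R24} extended their method to dynamics with bounded bias. Our lower bound for random markets follows their strategy of exhibiting a drift away from the solution.

\section{The Model}

A \textbf{problem} $(I,H,\succ)$ consists of a set $I$ of $n$ agents, a finite set $H$ of houses, and a strict ranking $\succ_i$ of $H\cup\{\emptyset\}$ for each agent $i$. Houses ranked above $\emptyset$ are acceptable to $i$, and each agent has at least one acceptable house. A problem is \textbf{complete} if $|H|\geq n$ and every house is acceptable to every agent. Complete problems form the main model of \citet{KN19}.

A \textbf{matching} $\mu$ gives each agent $i$ an acceptable house $\mu(i)$ or leaves him unmatched, $\mu(i)=\emptyset$, and it gives no house to two agents. A house that nobody holds is \textbf{vacant}. A matching is \textbf{full} if no agent is unmatched. A matching $\mu$ is \textbf{popular} if, for every matching $\mu'$, the agents who prefer $\mu'$ to $\mu$ do not outnumber those who prefer $\mu$ to $\mu'$.

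In a transition from $\mu$ to $\mu'$, the \textbf{movers} are the agents $i$ with $\mu'(i)\neq\mu(i)$. Each mover either gains or loses. The transition is a \textbf{local popular exchange}, or simply an exchange, if it has one, two or three movers and more than half of them gain. Thus an exchange has at most one loser.

The \textbf{first house} $FH(i)$ of agent $i$ is his top choice, and $i$ is a \textbf{first agent} of that house. The set of all first houses is $FH$. The \textbf{second house} $SH(i)$ is $i$'s best element of $(H\setminus FH)\cup\{\emptyset\}$; note that it may be $\emptyset$. We call agent $i$ \textbf{placed} if $\mu(i)\in\{FH(i),SH(i)\}$ and \textbf{misplaced} otherwise. We call a matching \textbf{anchored} if each first house is held by one of its first agents. In an anchored matching, a misplaced agent holds no house from $FH$, so he prefers his second house to what he has.

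\medskip

\noindent\textbf{Theorem 1} \citep{AIKM07}. A matching is popular if and only if it is anchored and every agent is placed.

\medskip

Equivalently, every agent is placed and no first house is vacant. In Example~1 the first houses are $b$ and $d$, matching $\mu_0$ is anchored, and only agent 4 is misplaced.

A \textbf{minimal envy matching} is an anchored matching with the largest number of placed agents among all anchored matchings.\footnote{\citet{KN19} define these matchings by counting envious agents. Their Observation~2 gives the equivalent form used here.} By Theorem~1, if a popular matching exists, then the minimal envy matchings are exactly the popular ones.

\section{Shortest Paths to Popular Matchings}

In this section the problem is complete. Fix a popular matching $\nu$ and call $\nu(i)$ the \textbf{target} of agent $i$. At the current matching $\mu$, agent $i$ is \textbf{settled} if $\mu(i)=\nu(i)$, a \textbf{supporter} if $\nu(i)\succ_i\mu(i)$, and an \textbf{opponent} if $\mu(i)\succ_i\nu(i)$. The \textbf{distance} to $\nu$ is the number of unsettled agents. The \textbf{margin} of $\nu$ is the number of supporters minus the number of opponents. To \textbf{evict} an agent is to leave him unmatched.

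The main idea is that one spare vote can be used again and again. Suppose that two supporters take their targets and an opponent is evicted. The evicted agent becomes a supporter, because any house is better than none. So the distance falls by two and the margin stays the same. We show that once the margin is positive, the distance can be reduced at this rate until $\nu$ is reached. If every popular matching has margin zero, we show that at most two exchanges create a positive margin.

In Example~1 take $\nu=(1a,2b,3c,4d,5e)$. Agent 4 is a supporter and agent 5 is an opponent, so the margin is zero. The construction gives the path
\[
\mu_0\to(1a,2\emptyset,3b,4c,5d)\to(1a,2e,3b,4d,5\emptyset)\to\nu .
\]
The first exchange evicts agent 2. In the second, agent 2 takes the vacant house $e$ and thereby supplies the vote that agent 4 needs against agent 5. Now agents 2 and 5 are supporters and only agent 3 is an opponent, so the third exchange reaches $\nu$.

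\medskip

\noindent\textbf{Theorem 2.}
\begin{itemize}
\item[i)] Let a complete problem have a popular matching. Then from every matching a popular matching can be reached by at most $\lceil n/2\rceil$ local popular exchanges.
\item[ii)] For each $n\geq4$ there is a complete problem with $n$ agents and $n$ houses that has a popular matching, and a full matching from which every such path has at least $\lceil n/2\rceil$ exchanges.
\end{itemize}

\medskip

The proof also shows that for $n\leq3$ one exchange is enough. Hence the worst case for complete problems is known for every $n$.

\section{Paths to Minimal Envy Matchings}

We now allow any problem, with or without a popular matching, and we avoid evictions when all houses are acceptable and all agents are housed.

The basic step is the following. Let agent $x$ prefer house $h$ to what he has, and let $h$ be vacant or held by an agent $y$ with $FH(y)\neq h$. When $x$ \textbf{claims} $h$, he takes $h$, and $y$, if there is such an agent, takes $FH(y)$. If $FH(y)$ was held by a third agent $z$, then $z$ receives the former house of $x$; he is left unmatched only if $x$ had no house or that house is unacceptable to $z$. Since $x$ and $y$ gain, a claim is a local popular exchange.

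The algorithm has three parts. The first makes the matching anchored. Then we fix a minimal envy matching $\nu$. The second part places all agents who get their first houses in $\nu$, and the third places all agents who get their second houses in $\nu$. The order matters. If each chain of displacements is followed to its end before the next one starts, the same detour may be travelled many times. Our second part suspends a chain as soon as the displaced agent is not of the first kind.

\medskip

\noindent\textbf{Theorem 3.}
\begin{itemize}
\item[i)] In every problem, from every matching a minimal envy matching can be reached by at most $2n$ local popular exchanges. If the problem is complete and the initial matching is full, the path can be chosen to consist of full matchings.
\item[ii)] For each $n\geq4$, at least $n-2$ exchanges may be needed, even if a popular matching exists. This happens for a complete problem when only full matchings are allowed, and also for a problem in which each agent has two acceptable houses.
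\end{itemize}

\medskip

A finite Markov chain visits a set infinitely often, with probability one, if that set can be reached from every state. So Theorem~3 also says something about markets that have no popular matching to converge to.

\medskip

\noindent\textbf{Corollary 1.} In any problem, let a Markov chain on the matchings give positive probability to every local popular exchange. Then with probability one the chain is at a minimal envy matching infinitely often.

\section{The Speed of Random Paths}

In this section the problem is complete, $|H|=n$, and a popular matching exists. A \textbf{market} is a Markov chain whose states are either all matchings (an \textbf{open} market) or all full matchings (a \textbf{closed} market). An exchange is \textbf{available} if it leads to a state of the market. The market stays put at a popular matching, and at any other state it performs an available exchange.

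For $\kappa\geq1$, a market is \textbf{$\kappa$-balanced} if at each state that is not popular there is a number $w>0$ such that every available exchange with $r$ movers has probability between $w$ and $\kappa n^{3-r}w$. The factor $n^{3-r}$ allows for the fact that a smaller group lies in more triples.

The uniform choice among available exchanges is $1$-balanced. The definition also covers probabilities proportional to fixed positive weights that depend on the numbers of gainers and losers. With $\kappa=5$, it covers the closed market in which triples are drawn uniformly until one of them has an available exchange, and this triple picks one of its exchanges uniformly.

Let $T$ be the number of exchanges made before a popular matching is reached.

\medskip

\noindent\textbf{Theorem 4.} Fix $\kappa\geq1$, and consider complete problems with $n$ agents and $n$ houses that have a popular matching.
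\begin{itemize}
\item[i)] In every $\kappa$-balanced market, open or closed, and from every initial state,
\[
\mathbb{E}[T]\leq 2n\left(\kappa n^3(n+4)^3\right)^{2n}.
\]
\item[ii)] For each sufficiently large $n$ there is such a problem with the following property. In every $\kappa$-balanced market, open or closed, and from every initial state with more than $n/3$ misplaced agents,
\[
\Pr[T\leq t]\leq (t+1)\,n^{3/8-n/48}\qquad\text{for all integers } t\geq0 .
\]
\end{itemize}

\medskip

In ii) we therefore have $T>n^{n/50}$ with probability tending to one, so the worst-case value of $\mathbb{E}[T]$ is $n^{\Theta(n)}$. The condition on the initial state is mild. In a uniformly random state each agent holds any given house with probability at most $1/n$. In the problem we construct, all second houses are actual houses, so on average at most two agents are placed. By Markov's inequality, the condition fails for at most a fraction $3/n$ of the states.

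\section{Conclusions}

In a complete problem that has a popular matching, a planner who sets the agenda needs at most $\lceil n/2\rceil$ local votes to reach one, and this is exact for $n\geq4$. In any problem with strict preferences, $2n$ local votes reach a minimal envy matching. If the agenda is left to chance, the same votes may take $n^{\Theta(n)}$ steps.

Two constants remain undetermined. The worst case in Theorem~3 lies between $n-2$ and $2n$, and we have not tried to optimize the constants in the exponents of Theorem~4. It would also be useful to identify preference domains on which random markets converge in polynomial time.

\bigskip

{\bf\large APPENDIX}

\medskip

\textsl{Proof of Theorem 2, statement i).}
Let $\mu$ be the current matching, $\nu$ a popular matching, and $\delta$ the distance to $\nu$. Matching $\nu$ is full, since otherwise an unmatched agent could take a vacant house. So every unmatched agent is a supporter.

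The \emph{successor} of an unsettled agent is the current holder of his target, if there is one. Successors are unsettled, and different agents have different successors. Call a supporter \emph{blocked} if his successor is an opponent, and \emph{free} otherwise.

By Theorem~1, the target of an opponent is his second house, so the house he holds lies in $FH$. Matching $\nu$ gives that house to one of its first agents, who is therefore a blocked supporter. Hence opponents and blocked supporters are in bijection, and \emph{the margin equals the number of free supporters}. If the margin is zero, then all supporters are blocked, and we obtain:

\begin{itemize}
\item[(Z)] The distance is even. The target of each supporter is his first house, and it is held by an opponent. Each first house is held by a settled agent or by an opponent.
\end{itemize}

\noindent For the last assertion, note that an agent whose target is his first house is either settled or a supporter.

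\medskip

\noindent\textbf{Lemma 1.} If the margin of $\nu$ is positive, then $\nu$ can be reached by at most $\max\{1,\lfloor\delta/2\rfloor\}$ exchanges.

\smallskip

\textsl{Proof.} If $\delta\leq3$, the transition to $\nu$ is itself an exchange. Let $\delta\geq4$. By induction it is enough to find an exchange that lowers the distance by two and leaves the margin positive. In each exchange below, two supporters \emph{settle}, that is, take their targets, and at most one other unsettled agent is evicted.

Suppose first that there are no opponents. If some agent $x$ has a successor $y$, settle $x$ and $y$, and evict the successor of $y$ if he exists and differs from $x$. If nobody has a successor, settle any two supporters. The remaining $\delta-2$ unsettled agents are all supporters.

Now suppose that there is an opponent $z_0$, and let him be the successor of the supporter $y_0$. Start at a free supporter and follow successors for as long as they are free supporters. As the successor map is injective, one of four things happens.
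\begin{enumerate}
\item We reach a free supporter $x$ whose target is vacant. Settle $x$ and $y_0$, and evict $z_0$.
\item We reach a free supporter $x$ whose successor $y$ is a blocked supporter. Settle $x$ and $y$, and evict the successor of $y$.
\item We close a cycle of two free supporters. Settle both of them, and evict $z_0$.
\item We close a cycle of at least three free supporters. Take three consecutive agents $x,y,z$ on it, settle $x$ and $y$, and evict $z$.
\end{enumerate}
In the first three cases two supporters become settled and one opponent becomes a supporter, so the margin is unchanged. In the last case the margin was at least three and falls by two. \hfill$\square$

\medskip

\noindent\textbf{Lemma 2.} Let the margin of $\nu$ be zero and let $\delta\geq4$. Suppose that some supporter $x$ prefers to $\mu(x)$ a house $h$ that is vacant or held by a supporter. Then $\nu$ can be reached by at most $\delta/2$ exchanges. In particular, this is so if some agent is unmatched.

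\smallskip

\textsl{Proof.} Let $y$ be the holder of $h$. If $h$ is vacant, let $y$ be any supporter other than $x$; there are $\delta/2\geq2$ supporters. By (Z), the successor $z$ of $y$ is an opponent. Let $x$ take $h$, settle $y$, and evict $z$. This is an exchange, since $x$ and $y$ gain. By (Z), the target of $x$ is his first house and differs from $h$, so $x$ remains a supporter. The margin is now one and the distance is $\delta-1$. Lemma~1 finishes with at most $\delta/2-1$ further exchanges.

An unmatched agent can serve as $x$: he is a supporter, and some house is vacant because $|H|\geq n$. \hfill$\square$

\medskip

Let $\mu$ now be the initial matching. If it is popular there is nothing to prove, and if some popular matching has positive margin we apply Lemma~1. So assume that \emph{$\mu$ is not popular and every popular matching has margin zero at $\mu$}. Then there is an opponent, and his target lies outside $FH$. Hence all second houses are actual houses.

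A misplaced agent is unsettled for every popular matching. By (Z), if he holds a house from $FH$ he is an opponent, and his target is his second house. Otherwise he is a supporter, and his target is his first house. Therefore:

\begin{itemize}
\item[(U)] An agent who is misplaced in $\mu$ gets the same house in all popular matchings.
\end{itemize}

Choose a misplaced agent $x_0$ as follows. If $\mu$ is anchored, take any misplaced agent; one exists by Theorem~1. If $\mu$ is not anchored, take an agent who holds a first house other than his own; one exists because, by (Z), no first house is vacant.

Fix a popular matching $\nu$. For each agent $x$, let $\bar\nu(x)$ be the one of $FH(x),SH(x)$ that differs from $\nu(x)$. Let $\pi(x)$ be the agent who gets $\bar\nu(x)$ in $\nu$, if there is one. Put $x_{j+1}=\pi(x_j)$ for as long as this is defined.

\medskip

\noindent\textbf{Lemma 3.} The sequence $x_0,x_1,\ldots$ runs into a cycle $C$ of at least two agents. All agents of $C$ are placed in $\mu$, and $\mu(C)=\nu(C)$. There are popular matchings $\nu^+$ and $\nu^-$, both equal to $\nu$ outside $C$, such that all agents of $C$ are settled for $\nu^+$ and unsettled for $\nu^-$. The distance to $\nu^-$ is at least four.

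\smallskip

\textsl{Proof.} Suppose that the sequence stops at $x_r$, so that $\bar\nu(x_r)$ is vacant in $\nu$. Modify $\nu$ by moving each $x_j$ to $\bar\nu(x_j)$. All agents remain placed, and the only newly vacant house is $\nu(x_0)$. If $\mu$ is not anchored, then $\nu(x_0)=SH(x_0)$, so the new matching is popular. If $\mu$ is anchored, then $\nu(x_0)=FH(x_0)$, and in $\mu$ this house is held by another of its first agents, $z$. We have $\nu(z)=SH(z)$ and $\pi(z)=x_0$. So $z$ is not in the sequence, which would otherwise be periodic. Moving $z$ to $FH(z)$ as well gives a popular matching. In both cases we contradict (U).

Thus the sequence runs into a cycle $C$, and $|C|\geq2$ because $\pi(x)\neq x$. Moving each $x\in C$ from $\nu(x)$ to $\bar\nu(x)=\nu(\pi(x))$ gives a popular matching $\nu'$. By (U), all agents of $C$ are placed in $\mu$. If some $x\in C$ holds $\nu(\pi(x))$ in $\mu$, then $\pi(x)$ must hold $\nu(\pi(\pi(x)))$, and so on around the cycle. Hence $\mu$ agrees on all of $C$ with one of $\nu,\nu'$. Call that one $\nu^+$ and the other $\nu^-$. For $\nu^-$, the agents of $C$ and the agent $x_0\notin C$ are unsettled. The distance is even, so it is at least four. \hfill$\square$

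\medskip

In particular the present situation requires $n\geq4$, so for $n\leq3$ one exchange suffices by Lemma~1. In each of the two cases below we find a path of length at most $(n+1)/2$. As the length is an integer, it is at most $\lceil n/2\rceil$.

\smallskip

\emph{Case 1: $\mu$ is not anchored.} Use the target matching $\nu^-$, at distance $\delta\geq4$. Agent $x_0$ is an opponent, so he is the successor of a supporter $y$. Let $z\neq x_0$ be the holder of $FH(x_0)$. By (Z), agent $z$ is settled or an opponent, so $z\neq y$. Settle $y$, let $x_0$ take $FH(x_0)$, and evict $z$. Agents $y$ and $x_0$ gain. Afterwards $x_0$ is still an opponent and $z$ is a supporter.

If $z$ was an opponent, the new margin is one and the new distance is $\delta-1$. By Lemma~1 the whole path has at most $\delta/2\leq n/2$ exchanges. If $z$ was settled, then $\delta\leq n-1$, the new margin is zero, the new distance is $\delta$, and $z$ is unmatched. By Lemma~2 the whole path has at most $1+\delta/2\leq(n+1)/2$ exchanges.

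\smallskip

\emph{Case 2: $\mu$ is anchored.} Let $x$ be the last misplaced agent in the sequence; he comes before the cycle. For every popular matching he is a supporter with target $FH(x)$, and he prefers $SH(x)$ to $\mu(x)$. Put $y=\pi(x)$, so that $\nu(y)=SH(x)$.

Suppose that $y\in C$. Since $\mu(C)=\nu(C)$, house $SH(x)$ is held by an agent of $C$. For $\nu^-$ this agent is unsettled, and he is a supporter because he holds no house from $FH$. By Lemma~2 we reach $\nu^-$ with at most $n/2$ exchanges.

Suppose that $y\notin C$. Every agent $x_j$ after $x$ and before the cycle holds $\nu(x_j)$. This follows by backward induction: he is placed, and his other house $\nu(x_{j+1})$ is held by an agent of $C$ or by $x_{j+1}$. Use the target matching $\nu^+$. All agents after $x$ in the sequence are settled, and there are at least three of them, so $2\leq\delta\leq n-3$. Agent $y$ holds $SH(x)=SH(y)$, and $FH(y)=\nu(\pi(y))$ is held by a settled agent $z$. Let $x$ take $SH(x)$, let $y$ take $FH(y)$, and evict $z$. Agents $x$ and $y$ gain. Afterwards $x$ is still a supporter, $y$ is an opponent, and $z$ is an unmatched supporter. The margin is zero and the distance is $\delta+2\geq4$. By Lemma~2 the whole path has at most $1+(\delta+2)/2\leq(n+1)/2$ exchanges. \hfill$\blacksquare$

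\medskip

\textsl{Proof of Theorem 2, statement ii).}
Take agents $1,\ldots,n$ and houses $h_1,\ldots,h_n$. The two best houses of agent $i\geq2$ are $h_{i-1}$ and $h_i$, and those of agent 1 are $h_1$ and $h_2$. Of these two, each agent ranks first the house $h_j$ with $n-j$ odd. Each agent $i<n$ ranks $h_n$ third. The rest is arbitrary. Example~1 is the case $n=5$.

The first houses are the $h_j$ with $n-j$ odd, and the second house of each agent is his second choice. By Theorem~1 there are exactly two popular matchings: agents 1 and 2 share $h_1$ and $h_2$, and each agent $i\geq3$ gets $h_i$.

For $1\leq k\leq n-1$ with $n-k$ odd, define
\[
\mu^k(i)=h_i\ \text{ for } i<k,\qquad \mu^k(k)=h_n,\qquad \mu^k(i)=h_{i-1}\ \text{ for } i>k .
\]
This matching is full and anchored, and only agent $k$ is misplaced.

Let $k\geq3$ and consider any exchange from $\mu^k$. An agent can gain only by taking his first house, except that agent $k$ can also gain by taking $SH(k)=h_{k-1}$. Each agent who takes his first house makes its previous holder a loser. So the gainers can outnumber the losers only if agent $k$ takes $h_{k-1}$ and its holder, agent $k-1$, does not lose. Then agent $k-1$ takes $FH(k-1)=h_{k-2}$, and the third mover is agent $k-2$, who gets $h_n$ or nothing. Thus:

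\begin{itemize}
\item[(F)] For $k\geq3$, every exchange from $\mu^k$ leads either to $\mu^{k-2}$ or to $\mu^{k-2}$ with agent $k-2$ evicted.
\end{itemize}

Let $k_0\in\{1,2\}$ be such that $n-k_0$ is odd. There are $\lceil n/2\rceil-1$ agents $i\geq3$ with $n-i$ even. Each of them holds his first house in $\mu^{k_0}$ and gets his second house in both popular matchings, so he must lose in some exchange on the way. An exchange has at most one loser. Hence at least $\lceil n/2\rceil-1$ exchanges are needed from $\mu^{k_0}$, whether or not agent $k_0$ is evicted. For $n\geq4$ we have $k_0+2\leq n-1$, and by (F) at least $\lceil n/2\rceil$ exchanges are needed from $\mu^{k_0+2}$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 3.}

Statement i) \emph{The first part of the algorithm.} While some first house is not held by one of its first agents, let one of these agents claim it. A first house that was held by one of its first agents before a claim is also held by one afterwards. So after at most $|FH|$ claims the matching is anchored.

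In an anchored matching, a misplaced agent $x$ prefers $SH(x)$ to what he has. So $SH(x)$ is an actual house outside $FH$, and $x$ can claim it. If it has a holder $y$, then $FH(y)$ passes to $y$ from a third agent $z$ with $FH(z)=FH(y)$. No other first house changes hands, so the matching stays anchored.

Fix a minimal envy matching $\nu$. For each first house $h$, call the agent who gets $h$ in $\nu$ the \emph{keeper} of $h$. Let $S=\{i:\nu(i)=SH(i)\}$. No keeper is in $S$, and $\nu$ places exactly $|FH|+|S|\leq n$ agents.

\smallskip

\emph{The second part of the algorithm.} While some keeper $x$ is misplaced, let him claim $SH(x)$.

A keeper who is the only first agent of his house holds it in every anchored matching and never moves. There are at most $n/2$ other keepers. Give each of them weight 2 if he is misplaced, weight 1 if he holds his first house, and weight 0 if he has his second house. The total weight is at most $n$.

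A claim lowers the weight of $x$ by 2. The other movers $y$ and $z$, if any, have the same first house, so at most one of them is a keeper. If it is $y$, his new weight is 1. If it is $z$, his old weight was 1. Either way that weight rises by at most 1. So each claim lowers the total weight, and after at most $n$ claims all keepers are placed.

\smallskip

\emph{The third part of the algorithm.} Keepers may now be replaced. We maintain the following invariant: the matching is anchored, and the keeper of each first house is one of its first agents, is placed, and is not in $S$. Let $B$ be the current set of misplaced agents in $S$. While $B\neq\emptyset$, do one of the following.
\begin{enumerate}
\item Suppose that for some $x\in B$, house $SH(x)$ is not held by a member of $B$. Let $x$ claim it. If it had a holder $y$, then $y\notin S$. Indeed, otherwise $y$ would have been placed, so $SH(y)=SH(x)$ and $\nu$ would give this house to both agents. Make $y$ the keeper of $FH(y)$, which he now holds. The third mover $z$ has the same first house as $y$, so he is now not a keeper. The keepers of the other houses have not moved.
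\item Otherwise take any $x\in B$, the holder $y\in B$ of $SH(x)$, and the holder $z\in B$ of $SH(y)$. Let $x$ and $y$ take their second houses; both gain. If $z\neq x$, give $z$ the former house of $x$ if there is one and it is acceptable to him, and otherwise leave him unmatched. No keeper and no first house is involved.
\end{enumerate}
Both steps preserve the invariant. In both, agent $x\in S$ gets his second house, and no agent of $S$ who has his second house moves. So this part ends after at most $|S|$ exchanges.

The final matching is anchored and places all keepers and all agents of $S$. These are $|FH|+|S|$ agents, so it is a minimal envy matching. The number of exchanges is at most $|FH|+n+|S|\leq2n$. In a complete problem, each exchange we used turns a full matching into a full matching.

\smallskip

Statement ii) Take the problem from the proof of Theorem~2\,ii), where minimal envy matchings are popular, and start at $\mu^{n-1}$. If only full matchings are allowed, then by (F) the first $\lfloor n/2\rfloor-1$ exchanges are forced and lead to $\mu^{k_0}$. At least $\lceil n/2\rceil-1$ more are needed, which makes $n-2$ in total.

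For the second example, let only the two best houses of each agent be acceptable, and leave agent $k$ unmatched in $\mu^k$. The popular matchings are unchanged. The argument for (F) applies as before, except that agent $k-2$ cannot receive $h_n$. So the same exchanges are forced, and the same count gives $n-2$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 4.}
Fix a state that is not popular. Let $v$ be the number of vacant houses, which is also the number of unmatched agents. Let $q$ be the number of \emph{improving pairs} $(i,h)$, where $h$ is vacant and $i$ prefers $h$ to what he has. Then $v^2\leq q\leq nv$.

We count exchanges by means of \emph{codes}. A code is a list of three entries. An entry is either a blank carrying a label from $\{1,\ldots,n\}$, or a mover together with what he receives: a specified vacant house, nothing, or the house of the agent in a specified other entry. Each mover appears once, and a loser may appear only in the third entry. A code determines its exchange, and an exchange with $r$ movers has at least $n^{3-r}$ codes. So any set of available exchanges has probability at most $\kappa w$ times the number of its codes.

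Each of the first two entries takes at most $\alpha=q+3n$ values, and the third takes at most $\beta=n(v+4)$ values. Note that $\alpha\leq\beta\leq n(n+4)$.

\smallskip

Statement i) We have $1\leq\kappa w\alpha^2\beta$, so each available exchange has probability at least $p=1/(\kappa n^3(n+4)^3)$. By Theorem~3\,i), from every state of an open or closed market at most $2n$ available exchanges lead to a popular matching. So each block of $2n$ steps ends at a popular matching with conditional probability at least $p^{2n}$, and $\mathbb{E}[T]\leq2np^{-2n}$.

\smallskip

Statement ii) The houses form an upper tier $f_1,\ldots,f_{\lceil n/2\rceil}$ and a lower tier $s_1,\ldots,s_{\lfloor n/2\rfloor}$. The \emph{common order} lists the upper tier and then the lower tier, each by increasing index. Agent $i$, with $g=\lceil i/2\rceil$, gets his ranking from the common order by moving $f_g$ to the front of the upper tier and $s_g$, if it exists, to the front of the lower tier. The following facts are immediate.
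\begin{itemize}
\item The upper tier is $FH$, and every agent prefers every upper house to every lower house.
\item Giving $f_g$ to agent $2g-1$ and $s_g$ to agent $2g$ is a popular matching.
\item Each house is the first or second house of at most three agents.
\item A misplaced agent who holds a house prefers to it every house that comes earlier in the common order.
\end{itemize}

Let $k$ be the number of misplaced agents, and put $W=n(v+1)(q+n)^2$. Call an exchange \emph{placing} if some mover is placed after it, and \emph{disturbing} if some mover is placed before it. Only a placing exchange can lower $k$. An exchange that is disturbing and not placing raises $k$. From now on $n$ is large.

\smallskip

\emph{Placing exchanges are few.} In a code of a placing exchange, choose an entry whose mover ends up placed, and fix the other two entries. The house he receives is vacant or belongs to an agent in another entry. This leaves at most $v+2$ choices for the house, and then at most three for the agent. So the number of these codes is at most
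\[
3(v+2)(2\alpha\beta+\alpha^2)\leq9(v+2)\alpha\beta\leq216\,W\,\frac{v+1}{q+n}\leq\frac{216\,W}{\sqrt n}.
\]
The last step uses $q+n\geq v^2+n\geq(v+1)\sqrt n$. This holds for $n\geq4$, because $v^2+n$ is at least $2v\sqrt n$ and at least $2\sqrt n$.

\smallskip

\emph{Disturbing exchanges are many.} Let $n/6\leq k\leq n/3$. We show that there are at least $cW$ available disturbing exchanges, for an absolute constant $c>0$.

Suppose first that $q\leq4n$. Then $v\leq2\sqrt n$ and $W\leq25n^3(v+1)$. At least $n/6-2\sqrt n$ misplaced agents hold houses, so at least $n/13$ of them hold houses in the same tier. Exactly $k$ houses are not held by placed agents, so at least $\lfloor n/2\rfloor-n/3\geq n/7$ placed agents hold houses in the other tier. Choose two of these misplaced agents, $i$ and $j$, named so that $j$'s house is earlier in the common order, and one of these placed agents, $l$. Put $(x,y,z)=(l,i,j)$ if $l$ holds a lower house, and $(x,y,z)=(i,j,l)$ otherwise. Let $x$ take $y$'s house and $y$ take $z$'s house; both gain. Let $z$ receive $x$'s house or one of the $v$ vacant houses. This gives at least
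\[
\binom{\lceil n/13\rceil}{2}\,\frac n7\,(v+1)
\]
different disturbing exchanges, which is at least a constant multiple of $W$. In a closed market $v=q=0$, so we are always in this case, and these exchanges lead to full matchings.

Now suppose that $q>4n$, so that $v>4$. Each improving pair shares its agent or its house with at most $n+v<q/2$ improving pairs, itself included. So there are at least $q^2/4$ ways to choose two improving pairs with different agents and different houses. Let both agents take these houses. As the third mover choose any other placed agent; there are at least $2n/3-2\geq n/2$ of them. Evict him or give him one of the remaining vacant houses, in $v-1\geq(v+1)/2$ ways. Each exchange arises at most three times. So there are at least $q^2n(v+1)/48\geq W/75$ disturbing exchanges.

\smallskip

\emph{The drift.} Let $p_-$ and $p_+$ be the probabilities that the next exchange lowers and raises $k$, respectively. For $n/6\leq k\leq n/3$ the two counts give
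\[
p_-\leq\frac{216\,\kappa wW}{\sqrt n},\qquad p_+\geq wW\left(c-\frac{216}{\sqrt n}\right)\geq\frac{c\,wW}{2}.
\]
Put $\lambda=n^{1/8}$. Let $k_t$ be the number of misplaced agents at time $t$, and let $V_t=\lambda^{-k_t}$. An exchange changes $k$ by at most three. So if $n/6\leq k_t\leq n/3$, the conditional expectation of $V_{t+1}-V_t$ is at most
\[
V_t\left(\lambda^3p_--(1-\lambda^{-1})p_+\right).
\]
This is negative for large $n$, because $\lambda^3p_-/p_+\leq432\,\kappa c^{-1}n^{-1/8}$. If $k_t>n/3$, then $V_{t+1}-V_t\leq V_{t+1}\leq\lambda^{3-n/3}$.

Let $\tau$ be the first time at which $k_t<n/6$. A popular matching has no misplaced agents, so $\tau\leq T$. Since $k_0>n/3$, summing the increments gives
\[
\mathbb{E}\left[V_{\min\{t,\tau\}}\right]\leq(t+1)\lambda^{3-n/3}.
\]
On the event $\tau\leq t$ we have $V_{\min\{t,\tau\}}>\lambda^{-n/6}$. By Markov's inequality,
\[
\Pr[T\leq t]\leq\Pr[\tau\leq t]\leq(t+1)\lambda^{3-n/6}=(t+1)\,n^{3/8-n/48},
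\]
as claimed. \hfill$\blacksquare$

\end{document}
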